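# A Critical Weight Schedule for the Adaptive Stochastic Multi-Objective Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The ASMG algorithm of Ye et al. (2024) addresses black-box multi-objective optimization by adapting a diagonal Gaussian search distribution. It combines the objectives with min-norm weights, averaged over time with a coefficient $\gamma_t$. We study how far its convergence guarantee can be extended when the step size is constant and $t\gamma_t\to a\in[0,\infty]$. For every $a\in(0,\infty)$, we construct eight strongly convex quadratics on $\mathbb R^{16}$ with a common minimizer on which ASMG with exact gradients drives *every objective to infinity*. This happens for all sufficiently small step sizes and an open set of initial means, and it covers the schedule $\gamma_t=1/(t+1)$ of the original experiments. Conversely, for $a=0$ and $a=\infty$, exact-gradient ASMG approaches the Pareto set of every smooth strongly convex problem. The example is also unstable under sampling. With any sufficiently large fixed sample size $N$ and step size $\beta$, runs that start arbitrarily close to the minimizer, with a suitably small covariance, reach objective values of order $N/\beta$ with high probability.

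## 1 Introduction

Multi-objective optimization (MOO) seeks a compromise between several losses that share their parameters. It is written as

$$\min_{x\in\mathbb R^d}\ \big(F_1(x),\dots,F_m(x)\big).\tag{1}$$

The multiple gradient descent algorithm (MGDA) moves against the shortest convex combination of the gradients, so no objective increases to first order (Fliege & Svaiter, 2000; Désidéri, 2012). With noisy gradients, this direction is biased. Zhou et al. (2022) proposed to reduce the bias by averaging the weights of the combination over time.

Ye et al. (2024) brought these ideas to the black-box setting. Their Adaptive Stochastic Multi-objective Gradient (ASMG) algorithm updates a diagonal Gaussian by natural gradient steps, computes min-norm weights in the metric of that Gaussian, and averages them with a coefficient $\gamma$. Their bound in the convex case is $\mathcal O(1/(\beta T)+\log T/T+\gamma)$. It assumes, among other things, that the iterates remain bounded and that the curvature estimates are small. This suggests that ASMG should converge on every smooth strongly convex problem once $\gamma_t\to0$, at least when there is no noise.

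We show that it does not. Because the covariance shrinks like $1/t$, both the mean and the shape of the covariance respond at rate $1/t$. If the weights respond at the same rate, their lag can correlate with the covariance and produce a persistent ascent direction for all objectives.

This paper makes three contributions. (i) For each $a\in(0,\infty)$, we construct strongly convex quadratics with a common minimizer on which exact-gradient ASMG diverges polynomially whenever $t\gamma_t\to a$, for small constant step sizes and an open set of initial means (Theorem 4.1). (ii) For a large fixed sample size $N$, we prove that the same growth continues with high probability until every objective has order at least $N/\beta$ (Theorem 4.2). (iii) We prove that the range of $a$ is sharp: with exact gradients, $a\in\{0,\infty\}$ gives convergence to the Pareto set on all smooth strongly convex problems (Theorem 4.3).

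**Notation and Symbols.** $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. We write $\langle x,y\rangle_M=x^\top My$, and $\Delta^{m-1}$ is the probability simplex. The map $\mathrm{clip}$ projects each coordinate onto $[-1,1]$, and $\mathrm{Diag}(M)$ is the diagonal part of $M$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Background

### 2.1 Multi-Objective Optimization

A point is Pareto optimal for (1) if no other point improves one objective without worsening another. Let $\mathcal P$ be the set of these points, and put $F_\lambda=\sum_i\lambda_iF_i$ for $\lambda\in\Delta^{m-1}$. For strongly convex objectives, the unique minimizer of each $F_\lambda$ belongs to $\mathcal P$. If the objectives are positive definite quadratic forms, then $\mathcal P=\{0\}$.

### 2.2 The ASMG Method

We study Algorithm 1 of Ye et al. (2024) with a constant step size $\beta>0$. A *schedule* is a deterministic sequence $\gamma_t\in(0,1]$ with $\gamma_0=1$. Given $\mu_t$ and a diagonal matrix $\Sigma_t\succ0$, the method draws independent $z_1,\dots,z_N\sim\mathcal N(0,I)$, sets $x_j=\mu_t+\Sigma_t^{1/2}z_j$, and forms

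$$\hat g_i^t=\frac1N\sum_j\Sigma_t^{-1/2}z_j\big(F_i(x_j)-F_i(\mu_t)\big),\qquad
\hat G_i^t=\frac1{2N}\sum_j\Sigma_t^{-1}\mathrm{Diag}(z_jz_j^\top-I)\big(F_i(x_j)-F_i(\mu_t)\big).$$

It then selects, by any measurable rule,

$$\tilde\lambda^t\in\arg\min_{\lambda\in\Delta^{m-1}}\Big\|\Sigma_t^{1/2}\sum_i\lambda_i\hat g_i^t\Big\|^2+2\Big\|\Sigma_t\sum_i\lambda_i\hat G_i^t\Big\|^2,\tag{2}$$

and updates

$$\lambda^t=(1-\gamma_t)\lambda^{t-1}+\gamma_t\tilde\lambda^t,\qquad
\mu_{t+1}=\mu_t-\beta\Sigma_t\sum_i\lambda_i^t\hat g_i^t,\qquad
\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+2\beta\sum_i\lambda_i^t\hat G_i^t.\tag{3}$$

Let $J_i(\mu,\Sigma)=\mathbb E_{\mathcal N(\mu,\Sigma)}F_i$. The two estimators have conditional means $\nabla_\mu J_i$ and $\frac12\mathrm{Diag}(\nabla_\mu^2J_i)$. We call the method *exact ASMG* when these means replace the estimators in (2) and (3). For a quadratic, they equal $\nabla F_i(\mu_t)$ and $\frac12\mathrm{Diag}(\nabla^2F_i)$.

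## 3 Methodology

Section 3.1 defines the objectives. Section 3.2 isolates the recursion that governs ASMG on them.

### 3.1 Construction of the Objectives

Fix $a\in(0,\infty)$. Let $h>0$ be sufficiently small in terms of $a$, and put

$$b=\tfrac14\min(1,a),\qquad \eta=e^{-1/\sqrt h},\qquad \delta=\eta^{2/b},\qquad
A=\begin{pmatrix}0.9&-1\\1&0.9\end{pmatrix},\qquad B=I+hA.$$

We define quadratic forms that depend affinely on a parameter

$$\zeta=(\omega,r)\in\mathcal Z:=[-1,1]^2\times[0,1].$$

The eight objectives correspond to the vertices of $\mathcal Z$. Thus a weight vector enters (2) and (3) only through its barycenter $\zeta$.

Write $w=(u,q)\in\mathbb R^8$, with $u=(u_1,\dots,u_4)$ and $q=(q_{1+},q_{1-},q_{2+},q_{2-})$. Set

$$y_1=u_1+u_2-\eta u_4,\qquad y_2=u_3+u_4-\eta u_2,\qquad y=y_1+y_2,$$

$$f_\zeta(w)=\frac r2y_1^2+\frac{1-r}2y_2^2+\eta^2\Big(y\sum_{j,\pm}(\omega_j\mp2)q_{j\pm}+5\|w\|^2\Big).\tag{4}$$

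Next we prescribe the diagonal of the Hessian. Put $E_1(\omega)=\delta+1-\omega_1$ and $E_2(\omega)=\delta+1+\omega_1$. Let $D(\omega)$ be the diagonal matrix with entries

$$D_1=1+\frac{E_1}\delta,\quad D_2=\frac{E_1}\delta,\quad D_3=1+\frac{E_2}\delta,\quad D_4=\frac{E_2}\delta,\quad D_{j\pm}=2\mp(B\omega)_j.\tag{5}$$

For $x=(x',x'')\in\mathbb R^8\times\mathbb R^8$, let $w=(x'+x'')/\sqrt2$ and $v=(x'-x'')/\sqrt2$. Define

$$F_\zeta(x)=f_\zeta(w)+\tfrac12v^\top S(\zeta)v,\qquad S(\zeta)=2D(\omega)-\mathrm{Diag}(\nabla^2f_\zeta).\tag{6}$$

On $\mathbb R^{16}$, the symbol $D(\omega)$ stands for two copies of (5).

**Proposition 3.1.** *The map $\zeta\mapsto F_\zeta$ is affine. For every $\zeta\in\mathcal Z$, we have $F_\zeta(x)\ge\frac12\eta^2\|x\|^2$ and $\mathrm{Diag}(\nabla^2F_\zeta)=D(\omega)$.*

### 3.2 Update Formulations on the Example

Take $\beta=1/n$ for a large real number $n$, and put $\alpha_t=1/(t+n)$. Start from $\Sigma_0^{-1}=D(\nu_0)$, where $\nu_0=(1,0)$. Since $D$ is affine, exact ASMG satisfies $\beta\Sigma_t=\alpha_tD(\nu_t)^{-1}$, where $\nu_t$ is a running average of the past $\omega_s$. When $v=0$, the leading part of (2) is minimized by

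$$\Lambda(w,\nu)\in\arg\min_{\zeta\in\mathcal Z}\mathcal Q(\zeta),\qquad
\mathcal Q(\zeta)=\nabla f_\zeta(w)^\top D(\nu)^{-1}\nabla f_\zeta(w).\tag{7}$$

The next definition leaves room for the remaining terms and for noise.

**Definition 3.2.** An *orbit of length $T$* is a sequence with $\nu_0=(1,0)$, $\tilde\zeta_t=(\tilde\omega_t,\tilde r_t)\in\mathcal Z$ and $\zeta_t=(\omega_t,r_t)$ such that, for $0\le t<T$,

$$\begin{aligned}
&\|\tilde\zeta_t-\Lambda(w_t,\nu_t)\|\le\delta^2,\qquad \zeta_t=(1-\gamma_t)\zeta_{t-1}+\gamma_t\tilde\zeta_t,\\
&\nu_{t+1}=\nu_t+\alpha_{t+1}(\omega_t-\nu_t),\\
&\|w_{t+1}-w_t+\alpha_tD(\nu_t)^{-1}\nabla f_{\zeta_t}(w_t)\|\le\alpha_t\delta^2\|w_t\|.
\end{aligned}\tag{8}$$

We use the two cones

$$\begin{aligned}
\Omega_0&=\{y_1,y_2>0,\ \ \tfrac12<y_1/y_2<2,\ \ \|u\|<y,\ \ \|q\|<\eta y\},\\
\Omega&=\{y_1,y_2>0,\ \ h^3\le y_1/y_2\le h^{-3},\ \ \|u\|\le\eta^{-1/4}y,\ \ \|q\|\le\eta^{3/4}y\}.
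\end{aligned}$$

The first is open and contains the point with $u=(1,0,1,0)$ and $q=0$.

**Proposition 3.3.** *Suppose that $t\gamma_t\to a$ and that $n$ is large enough in terms of $h$ and the schedule. Every orbit of length $T$ with $w_0\in\Omega_0$ satisfies $w_t\in\Omega$ and*

$$y(w_t)\ge\frac12\Big(\frac{t+n}{s+n}\Big)^{\kappa}y(w_s)\qquad(0\le s\le t\le T),\qquad \kappa=\frac{\eta h^3}4.\tag{9}$$

The idea of the proof is as follows. The coordinates $q$ make the min-norm problem return $\tilde\omega\approx\mathrm{clip}(B\nu)$, so $\nu_t$ travels around the boundary of the square forever. Near the side $\nu_1=1$, the variances of $u_1$ and $u_2$ are relatively large, and the min-norm weight $\tilde r$ increases with them. The averaged weight $r$ lags behind. It is too small while these variances rise, which increases $y_1$. It is too large while they fall, but the steps are then shorter, so only part of the increase is undone. The opposite side of the square increases $y_2$ in the same way.

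## 4 Convergence Analysis

We treat the two ranges of $a$ in turn. The proofs are in Appendix C.

### 4.1 Divergent Cases

**Theorem 4.1.** *For every $a\in(0,\infty)$, there are positive definite quadratic forms $F_1,\dots,F_8$ on $\mathbb R^{16}$, a nonempty open cone $\mathcal K$, and constants $c,\kappa,R>0$ with the following property. For every schedule with $t\gamma_t\to a$, there is $\beta_0>0$ such that, whenever $\sigma>0$ and*

$$\Sigma_0=\sigma^2I,\qquad \beta\sigma^2\le\beta_0,\qquad \mu_0\in\mathcal K,\qquad \|\mu_0\|\ge R\sigma,\tag{10}$$

*exact ASMG satisfies, for all $t\ge0$,*

$$\min_iF_i(\mu_t)\ge c\,(1+\beta\sigma^2t)^{\kappa}\,\|\mu_0\|^2.\tag{11}$$

The objectives are those of (6) after a diagonal change of variables. Multiplying them by a small constant has the same effect as reducing $\beta$. Hence there is also an example for $\Sigma_0=I$ and any prescribed step size.

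**Theorem 4.2.** *Take the objectives and a schedule as in Theorem 4.1. There are $N_0,c'>0$, depending only on $a$ and the schedule, with the following property. Assume (10), let $p\in(0,1)$, and run ASMG with a fixed sample size $N\ge N_0/p$. With probability at least $1-p$, there is a finite time $T$ such that $\Sigma_t\succ0$ and (11) hold for all $t\le T$, and*

$$\min_iF_i(\mu_T)\ge c'\,pN/\beta.\tag{12}$$

The level in (12) does not depend on $\sigma$. For fixed $\beta$ and $N$, we may let $\sigma\to0$ with $\|\mu_0\|=R\sigma$. The initial distribution then concentrates at the common minimizer, and the run still reaches this level.

These results do not contradict Theorem 4.4 of Ye et al. (2024). Besides bounded iterates, that theorem requires $\hat G_i\preceq\frac c4I$, where $c$ is the strong convexity constant of $J_i$. This cannot hold almost surely, because $\mathbb E\hat G_i\succeq\frac c2I$. A natural repair is to require only that the curvature terms lie between two positive multiples of $I$. Exact ASMG meets that requirement in our example. Yet for $\gamma_t=1/(t+1)$, the averaged error in their Eq. (17) grows at least like $T^\kappa$. So this repair does not even yield bounded iterates.

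### 4.2 Convergent Cases

**Theorem 4.3.** *Let $F_1,\dots,F_m$ be strongly convex on $\mathbb R^d$ with Lipschitz gradients. Suppose that $t\gamma_t\to0$ or $t\gamma_t\to\infty$. For every $\beta>0$, every $\mu_0$ and every diagonal $\Sigma_0\succ0$, exact ASMG satisfies $\mathrm{dist}(\mu_t,\mathcal P)\to0$.*

Theorems 4.1 and 4.3 classify the schedules for which $t\gamma_t$ has a limit $a$. Exact ASMG converges on every smooth strongly convex problem, from every initialization, if and only if $a\in\{0,\infty\}$. In particular, the example is solved when averaging is switched off ($\gamma_t\equiv1$). The proof for $a=0$ also covers fixed weights.

The diagonal restriction is essential to the example as well.

**Proposition 4.4.** *Let the $F_i$ be positive definite quadratic forms. In the exact update (3), replace $\frac12\mathrm{Diag}(\nabla^2F_i)$ by $\frac12\nabla^2F_i$. Then $\|\mu_t\|=\mathcal O(1/t)$ for every sequence of weights.*

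## 5 Related Works

The closest counterexamples that we know are driven by noise. Liu & Vicente (2021) identified the bias of stochastic min-norm weights, and Zhou et al. (2022) and Fernando et al. (2023) showed that it can prevent convergence. In our example, the averaging introduced to remove this bias causes divergence without noise. Chen et al. (2023) analyze the weight step size for a method without preconditioning and prove that its iterates are bounded in the strongly convex case. De Santis et al. (2026) prove convergence with a scalar adaptive step size and current min-norm weights.

Liu et al. (2026) show that Adam's preconditioner can reverse the first-order progress of a task when the weights are computed in a different metric. ASMG already computes its weights in the metric of its update, and our conclusion concerns all objectives along an infinite trajectory.

The Gaussian update in (3) comes from Lyu & Tsang (2021), who build on natural evolution strategies (Wierstra et al., 2014). Two ideas behind our construction have well-known precedents. Reddi et al. (2018) use a correlation between gradients and step lengths to make Adam fail, and Shapley (1964) shows that responses averaged at rate $1/t$ can cycle. Theorem 4.3 follows the principle of time-scale separation (Borkar, 1997) and uses a merit function of the kind studied by Tanabe et al. (2024).

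## 6 Conclusion

For exact ASMG on smooth strongly convex problems, a schedule with $t\gamma_t\to a$ can fail precisely when $0<a<\infty$. Failure already occurs on quadratics with a common minimizer. The example is extremely ill-conditioned and its growth exponent is small, so it limits worst-case guarantees and does not describe typical behavior. For finite $N$, we prove instability up to the level (12) and make no claim about later iterations. The variant with normalized function values in Appendix E of Ye et al. (2024) has a different time scale and is not covered.

# Appendix

## A Proof of the Result in Section 3.1

Affine dependence on $\zeta$ is immediate from (4)–(6). We have $|y|\le2\|u\|$ and $\sum_{j,\pm}(\omega_j\mp2)^2\le20$. Hence

$$\Big|y\sum_{j,\pm}(\omega_j\mp2)q_{j\pm}\Big|\le9\|u\|\|q\|\le\tfrac92\|w\|^2,$$

and $f_\zeta(w)\ge\frac12\eta^2\|w\|^2$.

For a $u$-coordinate, $D_k\ge1$ and $\partial_k^2f_\zeta\le1+10\eta^2$. For a $q$-coordinate, $D_k\ge1-2h$ and $\partial_k^2f_\zeta=10\eta^2$. Thus $S(\zeta)\succeq\frac12I$, which gives the lower bound on $F_\zeta$. Finally, the second derivative of $F_\zeta$ in either $x'_k$ or $x''_k$ is $(\partial_k^2f_\zeta+S_{kk})/2=D_k$. ∎

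## B Technical Lemmas

The lemmas in this section are proved in Appendix D.

In Lemmas B.1–B.4, their proofs and Appendix C.1, all constants depend only on $a$. We write $\tilde{\mathcal O}(X)$ for $\mathcal O(h^{-k}X)$ with a fixed $k$. For each fixed $s>0$, a term $\tilde{\mathcal O}(\eta^s)$ is smaller than any fixed power of $h$ once $h$ is small. On $\Omega$, we have $y_i\ge h^3y/2$.

The *duration* of an integer interval $[s,t)$ is $\sum_{k=s}^{t-1}\alpha_k$. Put $t_1=\lceil n/\eta\rceil$, so that $[0,t_1)$ has duration at most $h^{-1/2}+2$. Since $\gamma_t>0$ and $t\gamma_t\to a$, for large $n$ we have

$$\alpha_0\le\eta,\qquad \gamma_t\ge\tfrac a2\alpha_{t-1}\ \ (t\ge1),\qquad \gamma_t=(a+\mathcal O(\eta))\alpha_t\ \ (t\ge t_1).\tag{13}$$

Given $w\in\Omega$ and $\nu\in[-1,1]^2$, write $E_i=E_i(\nu)$ and $W_k=1/D_k(\nu)$. Define

$$U_1=W_1+W_2,\quad U_2=W_3+W_4,\quad \theta_1=\frac{W_2}{U_1},\quad \theta_2=\frac{W_4}{U_2},\quad \rho_i=\frac{y_{3-i}}{y_i}.$$

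Direct calculation from (5) gives

$$\theta_i=\frac{E_i+\delta}{2E_i+\delta}\in\Big[\frac12,\frac23\Big],\qquad U_i=\varphi(\theta_i),\quad\text{where }\varphi(\theta)=\frac1{1-\theta}-\frac1\theta.\tag{14}$$

For $\zeta=(\omega,r)$, put $r^{(1)}=r$ and $r^{(2)}=1-r$. Let $\dot w=(\dot u,\dot q)=-D(\nu)^{-1}\nabla f_\zeta(w)$ and $\dot y_i=y_i(\dot w)$. We say that $\zeta$ *matches* $\vartheta\in[\frac12,\frac23]^2$ if

$$r^{(i)}=\eta\vartheta_i\rho_i+\tilde{\mathcal O}(E_i^b+\eta^{7/4})\qquad(i=1,2).$$

**Lemma B.1.** *Let $w\in\Omega$ and $\nu\in[-1,1]^2$.*

*(a) If $\zeta$ matches $\vartheta$, then $\|\dot u\|=\tilde{\mathcal O}(\eta)y$, $\|\dot q\|=\mathcal O(\eta^2)y$, and*

$$\dot y_i=\eta\,\varphi(\theta_i)(\theta_i-\vartheta_i)\,y_{3-i}+\tilde{\mathcal O}(\eta^{7/4})y.$$

*(b) The affine map $\zeta\mapsto\nabla f_\zeta(w)$ is injective, so $\Lambda(w,\nu)$ is unique. This minimizer matches $\theta=(\theta_1,\theta_2)$, and its $\omega$-part is $\mathrm{clip}(B\nu+\mathcal O(h^2))$.*

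The next three lemmas concern an orbit of length $T$ such that $w_t\in\Omega$ for all $t<T$. Let $\theta_{i,t}$ be the value of $\theta_i$ at $\nu_t$, and put $\bar\theta_{i,t}=(1-\gamma_t)\bar\theta_{i,t-1}+\gamma_t\theta_{i,t}$.

**Lemma B.2.** *Uniformly in $t<T$, the point $\zeta_t$ matches $(\bar\theta_{1,t},\bar\theta_{2,t})$ at $(w_t,\nu_t)$.*

**Lemma B.3.** *Every interval in $[t_1,T)$ of duration at least $C/h$ contains, for each sign, a subinterval of duration at least $c/h$ on which $1\mp\nu_{1,t}\le\delta$.*

**Lemma B.4.** *If $[s,t)\subseteq[t_1,T)$ has duration between $h^{-3}$ and $h^{-3}+1$, then for $i=1,2$,*

$$2\le\sum_{k=s}^{t-1}\alpha_k\,\varphi(\theta_{i,k})(\theta_{i,k}-\bar\theta_{i,k})\le h^{-3}.$$

We also need two elementary facts.

**Lemma B.5.** *(a) If $0\le c_0\le\dots\le c_t$, then $\|\sum_{s\le t}c_sX_s\|\le2c_t\max_{k\le t}\|\sum_{s\le k}X_s\|$.*

*(b) Let $L,L'$ be affine maps on $\mathcal Z$. Suppose that $\sup_{\mathcal Z}\|L\|\le C_0$ and that the linear part of $L$ is injective with smallest singular value at least $1/C_0$. Then any minimizers $\zeta,\zeta'$ of $\|L\|^2,\|L'\|^2$ on $\mathcal Z$ satisfy $\|\zeta-\zeta'\|\le C\sup_{\mathcal Z}\|L-L'\|$, where $C$ depends only on $C_0$.*

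## C Proof of the Results in Sections 3.2 and 4

### C.1 Proof of Proposition 3.3

We use induction on $T$, so assume $w_t\in\Omega$ for $t<T$. On $\Omega$, we have $\delta^2\|w\|\le\eta^2y$. Lemmas B.1(a) and B.2 therefore give, for $t<T$,

$$\|u_{t+1}-u_t\|=\tilde{\mathcal O}(\eta)\alpha_ty(w_t),\qquad \|q_{t+1}-q_t\|=\mathcal O(\eta^2)\alpha_ty(w_t),\tag{15}$$

$$y_i(w_{t+1})-y_i(w_t)=\alpha_t\Big(\eta\varphi(\theta_{i,t})(\theta_{i,t}-\bar\theta_{i,t})\,y_{3-i}(w_t)+\tilde{\mathcal O}(\eta^{7/4})y(w_t)\Big).\tag{16}$$

In particular, each $y_i$ changes by a factor $1+\tilde{\mathcal O}(\eta)$ over any interval of duration at most $2h^{-3}$, and it stays positive.

Divide $[t_1,T)$ into consecutive blocks of duration between $h^{-3}$ and $h^{-3}+1$, followed by at most one incomplete block. On a complete block $[s,t)$, sum (16) and apply Lemma B.4. This gives

$$y_i(w_t)=y_i(w_s)+\eta k_i\,y_{3-i}(w_s),\qquad 1\le k_i\le2h^{-3}.\tag{17}$$

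Suppose that $y_1/y_2\ge h^{-2}$ at the start of a block. Then $y_1$ is multiplied by at most $1+2\eta/h$ and $y_2$ by at least $1+\eta/h^2$, so the ratio decreases. It follows that the ratio is at most $2h^{-2}$ at block endpoints, and at most $4h^{-2}\le h^{-3}$ at all times up to $T$. The same holds for its reciprocal.

By (17), each complete block multiplies $y$ by at least $1+\eta$. An interval $[s,t)$ has duration $\ell\ge\log\frac{t+n}{s+n}$. It consists of at least $h^3\ell/2-3$ complete blocks and at most three other pieces, each of duration at most $2h^{-3}$. This proves (9) up to time $T$.

Finally, (9) gives $y(w_0)\le2y(w_T)$ and $\sum_{t<T}\alpha_ty(w_t)\le2y(w_T)/\kappa$. Summing (15) yields

$$\|u_T\|=\tilde{\mathcal O}(1)\,y(w_T),\qquad \|q_T\|=\tilde{\mathcal O}(\eta)\,y(w_T).$$

For small $h$, these bounds imply the last two conditions in the definition of $\Omega$. Hence $w_T\in\Omega$. ∎

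### C.2 Proof of Theorems 4.1 and 4.2

Now fix $h$. Constants may depend on $h$, but not on $n,N,p$ or $t$. They depend on the schedule only in the final probability estimate.

**Normalization.** The recursion (2)–(3) commutes with positive diagonal changes of variables. Take as objectives the functions $x\mapsto F_\zeta(D(\nu_0)^{-1/2}x)$ for the vertices $\zeta$ of $\mathcal Z$. Under $x\mapsto D(\nu_0)^{-1/2}x/\sigma$, a run satisfying (10) becomes a run on (6) with $\Sigma_0=D(\nu_0)^{-1}$ and step size $1/n=\beta\sigma^2$. We work with the latter run. Its initial mean is required to satisfy

$$w_0\in\Omega_0,\qquad \|v_0\|<\varepsilon\|w_0\|,\qquad \|w_0\|\ge R',$$

where $\varepsilon$ is small and $R'$ is large. These conditions determine $\mathcal K$ and $R$.

Let $\zeta_t=(\omega_t,r_t)$ and $\tilde\zeta_t$ be the barycenters of $\lambda^t$ and $\tilde\lambda^t$. Let $\xi_t(\zeta)$ and $\Xi_t(\zeta)$ be the errors of the estimators $\hat g^t$ and $2\hat G^t$ applied to $F_\zeta$. Both errors are affine in $\zeta$. With $Q_t=n\alpha_t\Sigma_t^{-1}$, the update is

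$$\begin{aligned}
\mu_{t+1}&=\mu_t-\alpha_tQ_t^{-1}\big(\nabla F_{\zeta_t}(\mu_t)+\xi_t(\zeta_t)\big),\\
(t+1+n)Q_{t+1}&=(t+n)Q_t+D(\omega_t)+\Xi_t(\zeta_t).
\end{aligned}\tag{18}$$

**An auxiliary sequence.** Let $\mathbb E_t$ denote expectation given the samples drawn before iteration $t$. Define

$$\begin{aligned}
\zeta_t^\circ&=(1-\gamma_t)\zeta_{t-1}^\circ+\gamma_t\mathbb E_t\tilde\zeta_t,&\qquad \nu_{t+1}&=\nu_t+\alpha_{t+1}(\omega_t^\circ-\nu_t),\\
\pi_{t+1}&=(1-\alpha_t)\pi_t+\alpha_tQ_t^{-1}\xi_t(\zeta_t),&\qquad \mu_t^\circ&=\mu_t+\pi_t,
\end{aligned}$$

with $\pi_0=0$. Let $(w_t,v_t)$ be the coordinates of $\mu_t^\circ$, and put $M_t=\max_{s\le t}\|\mu_s^\circ\|$. Let $T_1$ be the first $t$ at which one of the sums

$$\sum_{s<t}\gamma_s(\tilde\zeta_s-\mathbb E_s\tilde\zeta_s),\qquad
\sum_{s<t}\frac{\alpha_sQ_s^{-1}\xi_s(\zeta_s)}{M_s},\qquad
\sum_{s<t}\alpha_s\Xi_s(\zeta_s)\tag{19}$$

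has norm greater than $\varepsilon$.

We claim that, for every $t<T_1$, the sequence $(w_s,\nu_s,\mathbb E_s\tilde\zeta_s,\zeta_s^\circ)$ is an orbit of length $t$, and

$$\|Q_t-D(\nu_t)\|\le C\varepsilon,\qquad \|\pi_t\|+\|v_t\|\le C\varepsilon\|w_t\|.\tag{20}$$

The claim holds at $t=0$. Assume that it holds through time $t$. For small $\varepsilon$, the matrix $Q_t$ is uniformly positive definite and $\|v_t\|\le\|w_t\|$. Since $y$ is comparable to $\|w\|$ on $\Omega$, Proposition 3.3 gives

$$\|w_t\|\ge c\Big(\frac{t+n}{s+n}\Big)^\kappa\|w_s\|\qquad(s\le t).\tag{21}$$

In particular, $\|w_t\|\ge cR'\ge1$.

**The weights at time $t$.** Since $\Sigma_t=n\alpha_tQ_t^{-1}$ and $n\alpha_t\le1$,

$$|F_\zeta(\mu_t+\Sigma_t^{1/2}z)-F_\zeta(\mu_t)|\le C\sqrt{n\alpha_t}\,\|w_t\|\,(\|z\|+\|z\|^2).$$

The estimators are unbiased averages of independent samples, and the norm of an affine map is maximized at a vertex of $\mathcal Z$. Therefore

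$$\mathbb E_t\max_\zeta\|\xi_t(\zeta)\|^2\le\frac{C\|w_t\|^2}N,\qquad
\mathbb E_t\max_\zeta\|\Xi_t(\zeta)\|^2\le\frac{C\|w_t\|^2}{Nn\alpha_t}.\tag{22}$$

The objective in (2), divided by $n\alpha_t\|w_t\|^2$, is the squared norm of

$$\hat L(\zeta)=\frac1{\|w_t\|}\Big(Q_t^{-1/2}\big(\nabla F_\zeta(\mu_t)+\xi_t(\zeta)\big),\ \sqrt{\tfrac{n\alpha_t}2}\,Q_t^{-1}\big(D(\omega)+\Xi_t(\zeta)\big)\Big).$$

Let $L$ be the same map without $\xi_t$ and $\Xi_t$. Obtain $L_0$ from $L$ by setting the second component to zero, replacing $Q_t$ by $D(\nu_t)$, and replacing $\mu_t$ by the point with coordinates $(w_t,0)$. Then $\|L_0\|^2$ is proportional to the objective in (7). By (20) and (22),

$$\sup_{\mathcal Z}\|L-L_0\|\le C(\varepsilon+1/R'),\qquad \mathbb E_t\sup_{\mathcal Z}\|\hat L-L\|^2\le C/N.$$

The set $\Omega\cap\{\|w\|=1\}$ is compact. By Lemma B.1(b), $L_0$ therefore satisfies the hypotheses of Lemma B.5(b) uniformly. So does $L$ when $\varepsilon$ and $1/R'$ are small. We apply that lemma twice and use that $L$ is determined before iteration $t$. This gives

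$$\mathbb E_t\|\tilde\zeta_t-\mathbb E_t\tilde\zeta_t\|^2\le\frac CN,\qquad
\|\mathbb E_t\tilde\zeta_t-\Lambda(w_t,\nu_t)\|\le C\Big(\varepsilon+\frac1{R'}+\frac1{\sqrt N}\Big)\le\delta^2,\tag{23}$$

for suitable $\varepsilon,R'$ and $N_0$. For exact ASMG, the terms involving $N$ are absent.

**The induction step.** Suppose that $t+1<T_1$. Unrolling the recursions and applying Lemma B.5(a) to (19) gives

$$\|\zeta_s-\zeta_s^\circ\|\le2\varepsilon\ \ (s\le t),\qquad \|\pi_{t+1}\|\le2\varepsilon M_t,\qquad \Big\|\alpha_{t+1}\sum_{s\le t}\Xi_s(\zeta_s)\Big\|\le2\varepsilon.\tag{24}$$

Since $D$ is affine, (18) implies

$$Q_{t+1}-D(\nu_{t+1})=\alpha_{t+1}\sum_{s\le t}\big(D(\omega_s)-D(\omega_s^\circ)+\Xi_s(\zeta_s)\big).$$

This proves the first bound in (20) at time $t+1$. For $s\le t$, we also have

$$\begin{aligned}
\mu_{s+1}^\circ-\mu_s^\circ&=-\alpha_s\big(Q_s^{-1}\nabla F_{\zeta_s}(\mu_s)+\pi_s\big)\\
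&=-\alpha_s\big(D(\nu_s)^{-1}\nabla F_{\zeta_s^\circ}(\mu_s^\circ)+\mathcal O(\varepsilon\|w_s\|)\big).
\end{aligned}\tag{25}$$

For small $\varepsilon$, the $w$-component of (25) is the last condition in (8). Together with (23), this extends the orbit to length $t+1$. Hence (21) holds at time $t+1$. It follows that $M_t\le2\max_{s\le t}\|w_s\|\le C\|w_{t+1}\|$, and (24) gives the required bound on $\pi_{t+1}$.

For large $n$, the $v$-component of (25) gives

$$\|v_{s+1}\|\le(1-c\alpha_s)\|v_s\|+C\varepsilon\alpha_s\|w_s\|.$$

Thus $\|v_{t+1}\|\le\|v_0\|+C\varepsilon\max_{s\le t}\|w_s\|\le C\varepsilon\|w_{t+1}\|$.

The constants do not accumulate in this induction. Those for $Q$ and $\pi$ come directly from (21) and (24), and the constant in (25) uses only these and $\|v_s\|\le\|w_s\|$. This proves the claim.

By (20), (21) and Proposition 3.1, inequality (11) holds for all $t<T_1$. For exact ASMG, the sums (19) vanish and $T_1=\infty$. This proves Theorem 4.1.

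**The probability estimate.** Let $T_2$ be the first $t$ with $\|\mu_t\|^2\ge c_1pNn$, and put $T=\min(T_1,T_2)$. By (20) and (21),

$$\sum_{s<T}\alpha_s\|w_s\|^2\le Cc_1pNn.\tag{26}$$

The first sum in (19), stopped at $T$, is a martingale. By (23) and Doob's inequality, its maximal norm has second moment at most $C\sum_s\gamma_s^2/N\le C/N$.

For the third sum, fix any $\zeta_{-1}\in\mathcal Z$ and write

$$\Xi_s(\zeta_s)=\Xi_s(\zeta_{s-1})+\mathcal O\big(\gamma_s\max_\zeta\|\Xi_s(\zeta)\|\big).$$

The first term is a martingale difference. We apply Doob's inequality to it and the Cauchy–Schwarz inequality to the second term. By (22) and (26), the maximal norm of the stopped sum has second moment at most

$$C\Big(1+\sum_s\gamma_s^2\Big)\,\mathbb E\sum_{s<T}\alpha_s^2\max_\zeta\|\Xi_s(\zeta)\|^2
\le\frac C{Nn}\,\mathbb E\sum_{s<T}\alpha_s\|w_s\|^2\le Cc_1p.$$

The same argument gives the bound $C\sum_s\alpha_s^2/N\le C/N$ for the second sum. By Markov's inequality,

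$$\mathbb P(T_1\le T_2,\ T_1<\infty)\le C\varepsilon^{-2}(1/N+c_1p)\le p,$$

provided that $c_1$ is small and $N\ge N_0/p$.

If $T_1=\infty$, then (21) forces $T_2<\infty$. Hence $T_2<T_1$ with probability at least $1-p$. On this event, (11) and (20) hold through time $T_2$. Undoing the normalization multiplies objective values by $\sigma^2=1/(n\beta)$, which gives (12). ∎

### C.3 Proof of Theorem 4.3

Constants here may depend on the problem, on $\beta$ and on the initialization. The matrices $\mathrm{Diag}(\nabla_\mu^2J_i)$ lie between two positive multiples of $I$. Hence, for $t\ge1$, so do the matrices $M_t=\beta t\Sigma_t$, and $M_{t+1}-M_t=\mathcal O(1/t)$. Since the gradients are Lipschitz, $\nabla_\mu J_i(\mu_t,\Sigma_t)=\nabla F_i(\mu_t)+\mathcal O(t^{-1/2})$.

Put $R_t=1+\|\mu_t\|^2$. Then $\|\mu_{t+1}-\mu_t\|=\mathcal O(\sqrt{R_t}/t)$ and $R_{t+1}/R_t=1+\mathcal O(1/t)$. Uniformly in $\lambda$, smoothness gives

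$$F_\lambda(\mu_{t+1})\le F_\lambda(\mu_t)-\frac1t\big\langle\nabla F_\lambda(\mu_t),\nabla F_{\lambda^t}(\mu_t)\big\rangle_{M_t}+\mathcal O(R_tt^{-3/2}).\tag{27}$$

Let $\Phi(x,\lambda)=F_\lambda(x)-\min F_\lambda$. The minimizers of the $F_\lambda$ form a bounded subset of $\mathcal P$. Strong convexity therefore gives

$$c\,\mathrm{dist}(x,\mathcal P)^2\le\Phi(x,\lambda)\le C\|\nabla F_\lambda(x)\|^2,\qquad 1+\|x\|^2\le C\big(1+\Phi(x,\lambda)\big).\tag{28}$$

In each case, we find a sequence $\phi_t\ge c\,\mathrm{dist}(\mu_t,\mathcal P)^2$ such that

$$\phi_{t+1}\le(1-c/t)\phi_t+o(1/t)(1+\phi_t).\tag{29}$$

Since $\sum_t1/t=\infty$, this implies $\phi_t\to0$.

**The case $t\gamma_t\to0$.** Take $\phi_t=\Phi(\mu_t,\lambda^t)$. We have $|\Phi(x,\lambda)-\Phi(x,\lambda')|\le C(1+\|x\|^2)\|\lambda-\lambda'\|$ and $\|\lambda^{t+1}-\lambda^t\|=o(1/t)$. Now (27) with $\lambda=\lambda^t$ and (28) give (29).

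**The case $t\gamma_t\to\infty$.** Define

$$d_t(\lambda)=\frac1{R_t}\max_i\big\langle\nabla F_\lambda(\mu_t)-\nabla F_i(\mu_t),\ \nabla F_\lambda(\mu_t)\big\rangle_{M_t}.$$

This function is convex in $\lambda$. It is nonnegative, because the $\lambda$-average of the terms in the maximum is zero. Also, $d_t(\lambda)-d_{t-1}(\lambda)=\mathcal O(1/t)$ uniformly in $\lambda$.

After multiplication by $\beta t$, the objective in (2) is $\|\nabla F_\lambda(\mu_t)\|_{M_t}^2$ plus a quadratic form in $\lambda$ with coefficients $\mathcal O(R_tt^{-1/2})$. First-order optimality in the direction of each vertex gives $d_t(\tilde\lambda^t)=\mathcal O(t^{-1/2})$. By convexity and $1/t=o(\gamma_t)$,

$$d_t(\lambda^t)\le(1-\gamma_t)\,d_{t-1}(\lambda^{t-1})+o(\gamma_t).$$

As $\sum_t\gamma_t=\infty$, it follows that $d_t(\lambda^t)\to0$.

Take $\phi_t=\min_\lambda\Phi(\mu_t,\lambda)$. For every $\lambda$, the inner product in (27) is at least

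$$\|\nabla F_{\lambda^t}(\mu_t)\|_{M_t}^2-R_td_t(\lambda^t)\ge c\phi_t-o(R_t).$$

Choosing a $\lambda$ that attains $\phi_t$ gives (29). ∎

### C.4 Proof of Proposition 4.4

Put $P_t=\Sigma_t^{-1}$ and $H_t=\nabla^2F_{\lambda^t}$. Then $P_t\succeq c(t+1)I$, and

$$P_{t+1}\mu_{t+1}=(P_t+\beta H_t)(I-\beta P_t^{-1}H_t)\mu_t=\big(I-\beta^2H_tP_t^{-1}H_tP_t^{-1}\big)P_t\mu_t.$$

The last matrix in parentheses is $I+\mathcal O((t+1)^{-2})$. Hence $P_t\mu_t$ is bounded and $\|\mu_t\|=\mathcal O(1/t)$. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma B.1

Put $U=U_1+U_2$. We have $E_i\ge\delta$ and $\delta/E_i\le U_i\le2\delta/E_i$. Therefore

$$U_i\le2,\qquad U_iE_i^b\le2\delta^b=2\eta^2,\qquad U_{3-i}\le2E_iU.\tag{30}$$

The last inequality is trivial if $E_i\ge1$. Otherwise $E_{3-i}\ge1$, and $U_{3-i}\le2\delta\le2E_iU_i$.

On $\Omega$, Eq. (4) gives

$$\nabla_uf_\zeta=r^{(1)}y_1\,(1,1,0,-\eta)+r^{(2)}y_2\,(0,-\eta,1,1)+\mathcal O(\eta^{7/4}y).\tag{31}$$

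Consequently, for every $\zeta\in\mathcal Z$,

$$\dot y_i=-U_ir^{(i)}y_i+\eta(W_2+W_4)\,r^{(3-i)}y_{3-i}+\mathcal O(U\eta^{7/4}y).\tag{32}$$

**(a)** If $\zeta$ matches $\vartheta$, then (30) gives

$$U_ir^{(i)}y_i=\eta U_i\vartheta_iy_{3-i}+\tilde{\mathcal O}(\eta^{7/4})y.$$

In particular, $U_ir^{(i)}=\tilde{\mathcal O}(\eta)$ for both $i$. It follows that $(W_2+W_4)r^{(3-i)}=U_i\theta_i+\tilde{\mathcal O}(\eta)$. Substituting into (32) and using (14) proves the formula for $\dot y_i$.

The bound on $\dot u$ follows from (31) and $U_ir^{(i)}=\tilde{\mathcal O}(\eta)$. The bound on $\dot q$ follows from $D_{j\pm}\ge\frac12$ and

$$\partial_{q_{j\pm}}f_\zeta=\eta^2\big((\omega_j\mp2)y+10q_{j\pm}\big).\tag{33}$$

**(b)** By (33), the gradient determines $\omega$. It then determines $r$, since $\partial_r\nabla f_\zeta=y_1\nabla y_1-y_2\nabla y_2\ne0$. This proves injectivity.

Put $\Gamma=U_1y_1^2+U_2y_2^2+2\eta(W_2+W_4)y_1y_2$, so that $\Gamma\ge Uh^6y^2/4$. By (32),

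$$\tfrac12\partial_r\mathcal Q=y_2\dot y_2-y_1\dot y_1=\Gamma r-U_2y_2^2-\eta(W_2+W_4)y_1y_2+\mathcal O(U\eta^{7/4}y^2).$$

Also, $\Gamma\eta\theta_1\rho_1=\eta W_2y_1y_2+\tilde{\mathcal O}\big((U_2+U\eta^2)y^2\big)$. Using $W_4\le U_2\le2E_1U$, we obtain

$$\tfrac12\partial_r\mathcal Q=\Gamma\big(r-\eta\theta_1\rho_1+\tilde{\mathcal O}(E_1+\eta^{7/4})\big).$$

At the minimizer, $r$ is therefore the projection of $\eta\theta_1\rho_1+\tilde{\mathcal O}(E_1+\eta^{7/4})$ onto $[0,1]$. Since $\eta\theta_1\rho_1\in[0,1]$ and $E_1\le3E_1^b$, the matching condition holds for $i=1$. The case $i=2$ is symmetric.

Part (a) with $\vartheta=\theta$ now shows that $\dot y_1,\dot y_2=\tilde{\mathcal O}(\eta^{7/4})y$ at the minimizer. With $s_j=(B\nu)_j$, we have the identity

$$\frac{\omega_j-2}{2-s_j}+\frac{\omega_j+2}{2+s_j}=\frac{4(\omega_j-s_j)}{4-s_j^2}.$$

Together with (33), this gives

$$\tfrac12\partial_{\omega_j}\mathcal Q=-\eta^2(q_{j+}+q_{j-})(\dot y_1+\dot y_2)+\eta^4y^2\Big(\frac{4(\omega_j-s_j)}{4-s_j^2}+\mathcal O(\eta^{3/4})\Big).$$

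At the minimizer, the first term is $\tilde{\mathcal O}(\eta^{9/2})y^2$. The derivative is thus a positive multiple of $\omega_j-s_j+\tilde{\mathcal O}(\eta^{1/2})$. The optimality condition on $[-1,1]$ gives the formula for $\omega$. ∎

### D.2 Proof of Lemma B.2

Fix $i$ and omit it from the notation. Put $d_t=r_t-\eta\bar\theta_t\rho_t$ and $Z_t=E(\nu_t)^b+\eta^{7/4}$. Then

$$d_t=(1-\gamma_t)d_{t-1}+\gamma_t(\tilde r_t-\eta\theta_t\rho_t)+(1-\gamma_t)\eta\bar\theta_{t-1}(\rho_{t-1}-\rho_t).$$

Suppose that

$$\|w_t-w_{t-1}\|\le\alpha_{t-1}\eta^{3/4}y(w_{t-1}).\tag{34}$$

Then $|\rho_t-\rho_{t-1}|=\tilde{\mathcal O}(\gamma_t\eta^{3/4})$ by (13). Lemma B.1(b) and (8) provide a fixed $K=\tilde{\mathcal O}(1)$ such that $|d_0|\le KZ_0$ and, whenever (34) holds,

$$|d_t|\le(1-\gamma_t)|d_{t-1}|+\gamma_tKZ_t.$$

Since $E$ is affine and positive, $E(\nu_t)\ge(1-\alpha_t)E(\nu_{t-1})$. Also, $(1-\alpha_t)^{-1}=1+\alpha_{t-1}$. By (13) and the choice of $b$,

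$$Z_{t-1}\le(1+b\alpha_{t-1})Z_t\le(1+\gamma_t/2)Z_t.$$

Under (34), the bound $|d_{t-1}|\le2KZ_{t-1}$ therefore implies $|d_t|\le2KZ_t$.

It remains to justify (34) within the induction. If the bound holds at time $t-1$ for both $i$, then Lemma B.1(a) and (8) give $\|w_t-w_{t-1}\|=\tilde{\mathcal O}(\eta)\alpha_{t-1}y(w_{t-1})$. This implies (34) for small $h$. ∎

### D.3 Proof of Lemma B.3

**An integrated equation.** Put $Y_t=\tilde\omega_t-\nu_t$ and $V_t=\omega_t-\nu_t$. Lemma B.1(b) and (8) give

$$Y_{j,t}=h\chi_{j,t}(A\nu_t)_j+\mathcal O(h^2),$$

where $\chi_{j,t}\in[0,1]$, and $\chi_{j,t}=1$ whenever $|(B\nu_t)_j|\le1$. In particular, $\|Y_t\|_\infty\le2h$. From (8),

$$V_t=(1-\gamma_t)(1-\alpha_t)V_{t-1}+\gamma_tY_t,\qquad \nu_t-\nu_{t-1}=\alpha_tV_{t-1}.$$

Hence $\|V_t\|_\infty\le2h$ and $\nu_{t_1}=(1,0)+\mathcal O(\sqrt h)$. For $t>t_1$, Eq. (13) gives

$$(1+a)(\nu_t-\nu_{t-1})=a\alpha_tY_t-(V_t-V_{t-1})+\mathcal O(\alpha_t\eta h).$$

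Assign to step $k$ the *slow time* $\tau_k=ah\alpha_k/(1+a)$. We sum the last identity and shift the summation index by one, at a cost of $\mathcal O(h)$. This yields

$$\nu_{j,t}-\nu_{j,s}=\sum_{k=s}^{t-1}\tau_k\chi_{j,k}(A\nu_k)_j+\mathcal O(h)\tag{35}$$

whenever $t_1\le s\le t<T$ and $\sum_{k=s}^{t-1}\tau_k\le20$. All statements below apply until the orbit ends, and $\nu_1,\nu_2$ denote the current coordinates of $\nu$.

**A quarter turn.** Suppose that $\nu_1\ge0.99$ and $|\nu_2|\le0.01$ at some time, as holds at time $t_1$. Consider the region

$$\nu_1\ge0.8,\qquad -0.02\le\nu_2\le0.995.$$

In this region, $\chi_2=1$ and $(A\nu)_2\ge0.78$. Moreover,

$$(A\nu)_1+\tfrac16(A\nu)_2=\tfrac{16}{15}\nu_1-0.85\nu_2>0,$$

so $\chi_1(A\nu)_1+\frac16(A\nu)_2\ge0$. By (35), the orbit leaves the region within slow time $2$. Until then, both $\nu_2$ and $\nu_1+\nu_2/6$ are nondecreasing up to an error $\mathcal O(h)$. At the exit, we thus have $\nu_2>-0.02$ and $\nu_1\ge0.99-1.01/6-\mathcal O(h)>0.8$. The exit must therefore occur through $\nu_2>0.995$.

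The orbit is now in the region $\nu_1\ge0$, $\nu_2\ge0.99$. There $(A\nu)_2>0$, $(A\nu)_1\le-0.09$ and $\chi_1=1$. By (35), it leaves this region within slow time $12$, with $\nu_2\ge0.995-\mathcal O(h)$ and hence $-\mathcal O(h)\le\nu_1<0$.

The starting condition now holds after a rotation by a right angle. This rotation commutes with $A$ and with $\mathrm{clip}$. The argument therefore repeats, and each full turn takes slow time at most $56$.

**Approaching a side.** Consider the first $0.2$ units of slow time in the quarter turn above. By (35), $\nu_2\le0.4$ during this period. The orbit is thus still in the first region, and $(A\nu)_1\ge0.32$.

Put $e_t=1-\nu_{1,t}$ and $\ell_t=1-\omega_{1,t}$. Initially $e_t\le0.01$. By (35), $e_t$ is nonincreasing up to an error $\mathcal O(h)$. While $e_t>2h$, we have $\chi_1=1$, so $e_t$ decreases at slow speed at least $0.32$, up to the same error. Therefore $e_t\le C_1h$ between slow times $0.05$ and $0.2$, for some $C_1\ge1$.

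Put $\varrho=(1-1/(4C_1))^{1/2}<1$. In this period, Lemma B.1(b) and (8) give

$$1-\tilde\omega_{1,t}\le(e_t-h/4)_++\delta^2\le\varrho^2e_t+\delta^2.$$

Consequently,

$$\ell_t\le(1-\gamma_t)\ell_{t-1}+\gamma_t(\varrho^2e_t+\delta^2),\qquad e_{t+1}=(1-\alpha_{t+1})e_t+\alpha_{t+1}\ell_t.$$

By (13), the quantity $X_t=\max(e_t,\ell_{t-1}/\varrho)$ satisfies $X_{t+1}\le(1-c\alpha_t)X_t+C\alpha_t\delta^2$. Between slow times $0.1$ and $0.2$, we conclude that

$$e_t\le Ce^{-c/h}+C\delta^2\le\delta,$$

because $\delta=\exp(-2/(b\sqrt h))$. The same argument applies at the opposite side of the square. One unit of slow time has duration $(1+a)/(ah)$, so the lemma follows. ∎

### D.4 Proof of Lemma B.4

Fix $i$ and omit it. The upper bound follows from $0\le\varphi\le\frac32$ and $|\theta_k-\bar\theta_k|\le\frac16$.

By Lemma B.3 and (14), the interval contains at least $ch^{-2}$ alternating subintervals, each of duration at least $c/h$, on which $\theta_k\ge\frac35$ and $\theta_k\le\frac12+\delta$ respectively. On each of them, $\prod_k(1-\gamma_k)\le e^{-c/h}$. At their right ends, $\bar\theta_k$ is therefore alternately above $0.59$ and below $0.51$.

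By (13),

$$\bar\theta_k-\bar\theta_{k-1}=\frac{\gamma_k}{1-\gamma_k}(\theta_k-\bar\theta_k)=(a+\mathcal O(\eta))\,\alpha_k(\theta_k-\bar\theta_k).\tag{36}$$

Hence $\sum_k\alpha_k|\theta_k-\bar\theta_k|\ge ch^{-2}$. The Cauchy–Schwarz inequality then gives $\sum_k\alpha_k(\theta_k-\bar\theta_k)^2\ge c/h$.

Let $\Psi(\theta)=-\log(\theta(1-\theta))$, which is a primitive of $\varphi$. By (36), $\alpha_k\le\eta$ and Taylor's formula,

$$\sum_{k=s}^{t-1}\alpha_k\varphi(\bar\theta_k)(\theta_k-\bar\theta_k)=\frac{\Psi(\bar\theta_{t-1})-\Psi(\bar\theta_{s-1})}a+\mathcal O(\eta h^{-3})=\mathcal O(1).$$

Finally, $\varphi'\ge8$ implies

$$\sum_k\alpha_k\varphi(\theta_k)(\theta_k-\bar\theta_k)\ge8\sum_k\alpha_k(\theta_k-\bar\theta_k)^2-\mathcal O(1)\ge\frac ch-\mathcal O(1).$$

The right-hand side is at least $2$ for small $h$. ∎
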